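\documentclass[11pt]{article}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rev}{\operatorname{Rev}}
\newcommand{\Loss}{\operatorname{Loss}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{The Revenue Cost of Exact Incentive Compatibility\\ in Single-Item NFT Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The seller of a Non-Fungible Token (NFT) can bid in her own auction under false names.
Milionis, Hirsch, Arditi and Garimidi obtained asymptotically second-price revenue under a
relaxed guarantee, in which fake bids are unprofitable on average over hidden real bids. We
study their unrelaxed requirement for a single sale: bidders are truthful, and a seller who
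knows all the real bids gains nothing by inserting fake ones anywhere among them. Given a
lottery drawn after bidding closes, a second-price auction with independent random caps on
the bids meets this requirement, with no commitments, deposits or burning. For i.i.d.\ values
with a light tail (a von Mises condition with index $\gamma\le0$), we determine the least
revenue that any such mechanism must lose against the second price as the number of bidders
$n$ grows, including the leading constant. Up to logarithmic factors, the optimal relative
loss is the square of the optimal deterministic one. For values uniform on $[0,1]$ the two are
$(2+o(1))\ln n/n^2$ and $(1+o(1))\ln n/n$. For i.i.d.\ regular values with finite mean and
every $n\ge2$, caps tuned to $n$ and the distribution earn more than $0.76$ of the optimal
revenue. This exceeds $0.745\ldots$, the best worst-case guarantee of sequential posted prices.
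\end{abstract}

\section{Introduction}

Identities on a blockchain are free, so the seller of an NFT can also be a bidder. If she
runs a second-price auction and knows the highest bid, one fake bid just below it lets her
take the winner's entire surplus. Milionis, Hirsch, Arditi and Garimidi \cite{MHAG} therefore
list three properties of a perfect NFT auction: \emph{bidder incentive compatibility} (bidder
IC), \emph{seller incentive compatibility} (seller IC), and resistance to off-chain
agreements. They prove that the first and third together force zero revenue. Their protocol
then makes two concessions. It drops the third property, and it weakens seller IC to a
guarantee in expectation over bids that the seller cannot see. In return, it earns a $1-o(1)$
fraction of the second price.

The impossibility theorem explains only the first concession. We examine the second through
three questions:
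\begin{enumerate}
\item Can an auction approach second-price revenue while keeping bidder IC and seller IC in
their exact form?
\item If so, how much revenue must it give up?
\item What can be guaranteed when there are few bidders, or when values are heavy-tailed?
\end{enumerate}
We use the framework of \cite{MHAG}, extended so that the contract may draw a lottery and may
leave the NFT unsold.

\begin{definition}[Randomized NFT Auction Mechanism]\label{def:mech}
A mechanism receives a finite list $b$ of nonnegative bids and gives the NFT to at most one
bidder. It is described by measurable rules $(x,p,r)$, where
\begin{itemize}
\item $x_i(b)$ is the probability that bidder $i$ wins;
\item $p_i(b)\in[0,b_i]$ is his expected payment;
\item $r_i(b)\in[0,p_i(b)]$ is the expected part of that payment which is removed (burned).
\end{itemize}
The seller receives $R(b)=\sum_i(p_i(b)-r_i(b))$. The mechanism is \emph{deterministic} if
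$x_i(b)\in\{0,1\}$ always.
\end{definition}

Call a mechanism \emph{doubly IC} if it satisfies both incentive properties exactly
(Definition~\ref{def:ic}). For i.i.d.\ light-tailed values, Theorem~\ref{thm:lower} bounds from
below the loss of every doubly IC mechanism against the second price, and
Theorem~\ref{thm:upper} matches the bound up to a factor $1+o(1)$. For the three distributions
named in \cite{MHAG}, the smallest fraction of second-price revenue that must be lost is
asymptotic to the following.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lcc}
Values & Deterministic mechanisms & All mechanisms\\\hline
Uniform on $[0,1]$ & $\ln n/n$ & $2\ln n/n^2$\\
Exponential & $\ln\ln\ln n/\ln n$ & $\ln\ln\ln n/\ln^2 n$\\
Standard log-normal & $\ln\ln\ln n/\sqrt{2\ln n}$ & $\ln\ln\ln n/(2\ln n)$
\end{tabular}
\end{center}
With heavy tails, losing a constant fraction can be unavoidable
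(Proposition~\ref{prop:pareto}). Even so, for regular values with finite mean, more than $0.76$
of the optimal revenue is always attainable (Theorem~\ref{thm:regular}). We do not know the
best constant in this last statement.

Three ideas drive the results.
\begin{enumerate}
\item Give each bid an independent random \emph{cap} $W$ with $\Pr(W\ge t)=\rho/t$ for
$t\ge\rho$, and run a second-price auction with reserve $\rho$ on the capped bids. If fake bids
push a bidder's price to $t$, his cap survives with probability $\rho/t$. His expected payment
is at most $\rho$, whatever $t$ is.
\item In any doubly IC mechanism, the highest bid might be the only real one. The seller can
therefore net no more from it than a lone bidder would pay. Revenue beyond that must come from
occasionally letting a lower bid win, and this misallocation is the dominant loss.
\item Giving each bid a random \emph{floor} as well as a cap lets us prescribe the distribution
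of the winner's value. We make it a constant multiple of the distribution of the highest value.
\end{enumerate}

We ignore gas fees, and we assume that the lottery is drawn after bidding closes and cannot be
biased. As in the definitions of bidder IC and seller IC in \cite{MHAG}, each real bidder
submits one bid and there is one sale. The fee in \cite{MHAG} is aimed at a further attack, in
which the seller buys the NFT back and lists it again. Our protocols do not defend against
that attack.

\subsection{Existing Incentive-Compatible Mechanisms}

A posted price is doubly IC. For values with a monotone hazard rate (MHR), it loses an
$O(\ln\ln n/\ln n)$ fraction of the optimal revenue \cite{GPZ}. Sequential pricing is also
doubly IC if each bid receives an independent random arrival time that determines its price,
because a fake bid can then only preempt a sale. For i.i.d.\ regular values, the best
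worst-case guarantee of sequential pricing is the Hill--Kertz constant $0.745\ldots$
\cite{HK,CFHOV,CFPV}. For exponential values, sequential pricing loses an $\Omega(1/\ln n)$
fraction of the second price.\footnote{With mean $1$, its optimal revenue satisfies
$V_{k+1}=V_k+e^{-1-V_k}$, so $V_n=\ln n-1+o(1)$. The expected second price is
$\sum_{j=2}^n1/j$, and the difference tends to Euler's constant.} Random caps improve on each
of these bounds.

\subsection{Related Academic Work}

Akbarpour and Li \cite{AL} show that an optimal winner-pays auction cannot be static,
strategy-proof and credible at once. Ferreira and Weinberg \cite{FW} get around this with
commitments and fines, for a seller who does not know the values. Closest to our lower bound
are results about a seller who does know them. Komo, Kominers and Roughgarden \cite{KKR} show
that an optimal auction which deters her fake bids must be pay-as-bid. Zeng \cite{Zeng} shows
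that a posted price is optimal if the number of bidders is public and the seller can also
manipulate the auction's randomness. Shinozaki \cite{Shinozaki} arrives at posted prices from
strategy-proofness and a prior-free revenue comparison. Our results quantify the conflict
between these incentives and optimal revenue when the lottery is honest. The deterministic
part of Theorem~\ref{thm:lower} is in the spirit of \cite{Zeng,Shinozaki} and serves as a
baseline.

Seller IC adapts Roughgarden's miner incentive compatibility \cite{Roughgarden}. In that
literature, Chung and Shi \cite{CS} use random confirmation together with burning to deter fake
bids, and Shi, Chung and Wu \cite{SCW} combine a posted price with a trusted lottery. The
zero-revenue theorem of \cite{CS} covers randomized mechanisms, so we do not seek exact
collusion resistance.

We borrow two further ideas. The fact that an equal-revenue distribution leaves a seller
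indifferent among prices is a standard tool of information design \cite{BBM,RS}; here the
mechanism creates that distribution itself. Randomizing quantiles so as to match the law of the
maximum is the method of Correa et al.\ \cite{CFHOV}.

\section{Properties and Lower Bound}

\begin{definition}[Doubly IC mechanism]\label{def:ic}
A mechanism is \emph{doubly IC} if the following hold for bid lists $b$ of every length.
\begin{enumerate}
\item \emph{Bidder IC:} for every $i$ and every value $v\ge0$,
\[v\,x_i(v,b_{-i})-p_i(v,b_{-i})\ge v\,x_i(b)-p_i(b).\]
\item \emph{Seller IC:} for every nonempty sublist $b_T$ of real bids, the others being fake,
\[R(b_T)\ge\sum_{i\in T}p_i(b)-\sum_j r_j(b).\]
\end{enumerate}
\end{definition}

The notation of \cite{MHAG} lists the fake bids last. We let them occupy any positions, which
makes no difference for anonymous mechanisms.

Throughout, $n\ge2$ values are drawn independently from a distribution $D$ with finite mean.
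Its density $f$ is positive and continuous on an interval $(a,\omega)\subseteq(0,\infty)$ and
zero elsewhere. With $F$ the distribution function, put
\[q=1-F,\qquad \sigma=q/f,\qquad \varphi(z)=z-\sigma(z).\]
The distribution is \emph{regular} if $\varphi$ is nondecreasing, and \emph{MHR} if $\sigma$ is
nonincreasing. Let $B_1\ge B_2\ge\cdots$ be the sorted bids. Under truthful bidding, define
\[\Rev=\E R(b),\qquad \Loss=\E B_2-\Rev.\]
An auction is \emph{asymptotically second-price} if $\Loss\le o(\E B_2)$.

We use the following facts from Myerson \cite{Myerson}. Under bidder IC, $x_i$ is nondecreasing
in $b_i$ and
\begin{equation}\label{eq:myerson}
p_i(b)=b_ix_i(b)-\int_0^{b_i}x_i(z,b_{-i})\,dz,\qquad
\E\sum_ip_i(b)\le\E\sum_ix_i(b)\varphi(b_i).
\end{equation}
The inequality is an equality if a bidder with value $a$ has zero utility. In particular
$\E B_2=\E\varphi(B_1)$. For regular $D$, the optimal revenue of a trusted seller is
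$\mathrm{OPT}=\E\max\{\varphi(B_1),0\}$.

\begin{definition}[Light tail]\label{def:light}
$D$ is \emph{light-tailed with index} $\gamma\in(-\infty,0]$ if $\sigma$ is continuously
differentiable near $\omega$ and $\sigma'(z)\to\gamma$ as $z\to\omega$. For such $D$, let
$z(\lambda)=q^{-1}(\lambda/n)$ be the price that $\lambda$ bidders accept on average, and set
\[M=z(1),\qquad \sigma_n=\sigma(M),\qquad \eps=\sigma_n/M,\qquad \ell=\ln(1/\eps),\qquad
\Delta=M-z(\ell).\]
\end{definition}

This is the von Mises condition of extreme value theory \cite{HF}. The uniform distribution has
$\gamma=-1$, and the exponential and log-normal distributions have $\gamma=0$. The top bids lie
near $M$, about $\sigma_n$ apart, and $\eps\to0$. The quantity $\Delta$ is the discount a posted
price needs in order to fail with probability only about $\eps$.

\begin{theorem}[Unavoidable loss]\label{thm:lower}
Let $D$ be light-tailed with index $\gamma$, and let $n\to\infty$. Every doubly IC mechanism,
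even one chosen with knowledge of $n$ and $D$, has
\[\Loss\ge(\Gamma(2-\gamma)-o(1))\,\eps\Delta,\]
where $\Gamma$ is the gamma function. Every deterministic one has $\Loss\ge(1-o(1))\Delta$.
\end{theorem}

Some assumption on the tail is needed for the relative loss to vanish.

\begin{proposition}\label{prop:pareto}
If $q(z)=z^{-2}$ for $z\ge1$ and $n$ is large enough, every doubly IC mechanism has
$\Loss\ge\E B_2/210$.
\end{proposition}

Both statements are proved in Appendix~\ref{app:lower}.

\section{Matching Guarantees and Our Proposed Protocol}\label{sec:protocol}

The \emph{basic auction with reserve $\rho>0$} replaces each bid $b_i$ by
$\min\{b_i,\rho/U_i\}$, where the $U_i$ are independent and uniform on $(0,1)$. It then runs the
second-price auction with reserve $\rho$.

\begin{theorem}\label{thm:upper}
The basic auction is doubly IC. As $n\to\infty$, the following hold.
\begin{enumerate}
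\item[(a)] If $\sup\sigma<\infty$, as assumed in \cite{MHAG}, then the basic auction with any
fixed reserve $\rho\in(0,\omega)$ is asymptotically second-price.
\item[(b)] Uniformly over MHR distributions, the basic auction with $q(\rho)=3\ln\ln n/n$ has
\[\frac{\Loss}{\E B_2}\le(1+o(1))\frac{\ln\ln\ln n}{\ln^2n}.\]
For exponential values, no doubly IC mechanism has a smaller leading term.
\item[(c)] If $D$ is light-tailed with index $\gamma$, there are doubly IC mechanisms, depending
on $n$ and $D$ and removing no funds, with $\Loss=(\Gamma(2-\gamma)+o(1))\,\eps\Delta$. A posted
price achieves $\Loss=(1+o(1))\Delta$.
\end{enumerate}
\end{theorem}

For general regular distributions we need one constant. Let $U$ be uniform on $(0,1)$, and let
$S$ be an independent exponential variable with mean $1$. Let $h(w)$ be the maximum of
$\E[2US\,\one_{\mathcal E}]$ over events $\mathcal E$ of probability $w$. Define
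$\alpha\in(0,1)$ by
\begin{equation}\label{eq:alpha}
\int_0^1\frac{dw}{1/\alpha-1+h(w)}=1.
\end{equation}
The left side increases continuously in $\alpha$, from $0$ to more than $1$, so the solution is
unique. Replacing $2US$ by $S$ would give $h(w)=w(1-\ln w)$ and the Hill--Kertz constant.

\begin{theorem}\label{thm:regular}
For every regular $D$ and every $n\ge2$, some doubly IC mechanism removes no funds and has
$\Rev\ge\alpha\cdot\mathrm{OPT}$. Moreover, $\alpha>0.76$.
\end{theorem}

Both theorems rest on the following protocol. Its parameter is the law of a pair $(\rho,W)$,
consisting of a floor $\rho\in[0,\infty]$ and a cap $W>0$.
\begin{enumerate}
\item The seller places the NFT in a contract that publishes this law.
\item Bidders submit their bids, which may be public.
\item After bidding closes, the contract draws an independent pair $(\rho_i,W_i)$ for each bid.
\item Bid $i$ is \emph{eligible} if $b_i\ge\rho_i$. Its \emph{score} is $\min\{b_i,W_i\}$.
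\item The eligible bid with the highest score wins, with ties going to the earlier bid. If no bid
is eligible, there is no sale.
\item The winner $i$ pays the seller $\max\{\rho_i,t_i\}$. Here $t_i$ is the highest score among
the other eligible bids, or $0$ if there are none.
\end{enumerate}
The basic auction is the case of a constant floor and $W=\rho/U$.

\section{Protocol Analysis}

\subsection{Fake Bids by the Seller}

\begin{lemma}\label{lem:ic}
Suppose that, conditionally on any finite floor $\rho$, the cap has no atoms and
$t\Pr(W\ge t\mid\rho)$ is nonincreasing for $t\ge\rho$. Then the protocol is doubly IC.
\end{lemma}

\begin{proof}
Fix all floors and caps and the other bids. Either bidder $i$ cannot win, or he faces the price
$\max\{\rho_i,t_i\}$, winning if he bids above it and losing if he bids below it. Truthful
bidding is therefore optimal.

Now average over $W_i$ alone. An ineligible bid pays nothing, and an eligible one pays in
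expectation
\[\one\{b_i\text{ beats every other eligible score}\}\cdot
\max\{\rho_i,t_i\}\Pr(W_i\ge t_i\mid\rho_i),\]
where ties are resolved by position. The second factor is nonincreasing in $t_i$ on all of
$[0,\infty)$. Inserting bids can only raise $t_i$ and lower the indicator. Hence
$p_i(b)\le p_i(b_T)$ for every $i\in T$. Nothing is removed, so summing over $T$ gives seller IC.
\end{proof}

In the basic auction the second factor equals $\rho$. If $B_j\ge\rho$, the $j$-th highest bidder
therefore pays in expectation
\begin{equation}\label{eq:pay}
\rho\,(1-\rho/B_j)^{j-1}.
\end{equation}
Lower bids have no effect on this amount.

\subsection{Revenue of the Basic Auction}

Let $\nu(s)=q^{-1}(e^{-s})$, so that $\nu'(s)=\sigma(\nu(s))$. Then $B_j=\nu(S_j)$, where $S_j$ is
the $j$-th largest of $n$ independent exponential variables with mean $1$.

Let $C_2$ be the second-largest capped bid. The revenue of the basic auction is
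$\E\max\{\rho,C_2\}-\rho F(\rho)^n$. Hence
\begin{equation}\label{eq:basic}
\Loss\le\rho F(\rho)^n+I(\rho),
\end{equation}
where
\[I(\rho)=\E\max\{\rho,B_2\}-\E\max\{\rho,C_2\}=\int_\rho^\omega\Pr(C_2\le z<B_2)\,dz.\]
A capped bid exceeds $z=\nu(s)\ge\rho$ with probability $e^{-s}\rho/z$, so
$\Pr(C_2>z)=\Pr(S_2>s+\ln(z/\rho))$. For $\rho\ge a$ this gives
\begin{equation}\label{eq:I}
I(\rho)=\int_{\nu(s)>\rho}\nu'(s)\,\Pr\Big(s<S_2\le s+\ln\frac{\nu(s)}{\rho}\Big)\,ds.
\end{equation}
For $\rho<a$, the same expression gives the part of the integral over $z>a$.

To evaluate \eqref{eq:I} for light tails, write $Y_j=S_j-\ln n$ and
$\kappa_n(u)=\nu'(\ln n+u)/\sigma_n$. The following estimates are proved in
Appendix~\ref{app:tail}. Their constants may depend on $D$.

\begin{lemma}\label{lem:tail}
Let $D$ be light-tailed with index $\gamma$, and let $n\to\infty$.
\begin{enumerate}
\item[(i)] $\kappa_n(u)\to e^{\gamma u}$ locally uniformly. There is a constant $s_*$ such that
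$|\ln\kappa_n(u)-\gamma u|\le|u|/2$ whenever $\ln n\ge s_*$ and $\ln n+u\ge s_*$.
\item[(ii)] $\sigma(z)/z\to0$ as $z\to\omega$, so $\eps\to0$. Both $\sigma_n$ and $\eps$ are at
least $n^{-O(1)}$, so $\ell=O(\ln n)$.
\item[(iii)] $\sigma_n=o(\Delta)$ and $\Delta\le\sigma_n\ell^{O(1)}=o(M)$. Also
$M-z(3\ell)=O(\Delta)$. If $\lambda\sim\ell$, then $M-z(\lambda)\sim\Delta$ and
$z(\lambda)-z(\lambda+1)\ge\sigma_n\ell^{-O(1)}$.
\item[(iv)] $\E|B_j-M|=O(\sigma_n)$ for $j=1,2$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:I}
Let $D$ be light-tailed with index $\gamma$. If $\rho\ge z(3\ell)$ and $M-\rho\sim\Delta$, then
$I(\rho)\sim\Gamma(2-\gamma)\,\eps\Delta$.
\end{lemma}

\begin{proof}
Put $\delta_n(u)=\ln(\nu(\ln n+u)/\rho)$. By \eqref{eq:I},
\[\frac{I(\rho)}{\eps\Delta}=\int_{\delta_n(u)>0}\kappa_n(u)\,\frac M\Delta\,
\Pr\big(u<Y_2\le u+\delta_n(u)\big)\,du.\]
The range of integration lies in $u>-\ln(3\ell)$, where Lemma~\ref{lem:tail}(i) applies for large
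$n$.

The density of $Y_2$ is $(1-\frac1n)e^{-2u}(1-e^{-u}/n)^{n-2}$. It converges locally uniformly to
$e^{-2u}\exp(-e^{-u})$, and for $n\ge4$ it is at most $e^{-2u}\exp(-e^{-u}/2)$. For fixed $u$ we
have $\nu(\ln n+u)=M+O(\sigma_n)$, so $\delta_n(u)\sim\Delta/M$. The integrand thus converges
pointwise to $e^{(\gamma-2)u}\exp(-e^{-u})$, whose integral is $\Gamma(2-\gamma)$.

It remains to dominate the integrand. For $u\ge0$ we have
$\nu(\ln n+u)\le M+2\sigma_ne^{u/2}$. Hence $\delta_n(u)=O(e^{u/2}\Delta/M)$ and the integrand is
$O(e^{-u})$. For $u<0$ we have $\delta_n(u)=O(\Delta/M)$, which is eventually at most $1$. There
the integrand is $O\big(e^{(|\gamma|+5/2)|u|}\exp(-e^{|u|-1}/2)\big)$. Both bounds are integrable.
\end{proof}

\subsection{Selling When All Bids Are Low}\label{sec:low}

The term $\rho F(\rho)^n$ in \eqref{eq:basic} pushes the reserve down, which can cost a constant
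factor in the loss. We remove this term by adding a cheap lottery. Choose prices
$0<\rho_0<\tau$ and an integer $m\ge1$, and put $\rho=\tau-(\tau-\rho_0)/m$.

Call a bid \emph{high} if it is at least $\tau$. Let $N$ be the number of high bids, let $K$ be the
number of bids that are at least $\rho_0$, and set $\pi=1/\max\{m,K\}$.
\begin{itemize}
\item If $N=0$, each of the $K$ bids wins with probability $\pi$, at price $\rho_0$.
\item If $N=1$, the high bid wins at price $\rho_0$ with probability $\pi$, and at price $\tau$ with
probability $(\rho-\pi\rho_0)/\tau$. No other bid can win.
\item If $N\ge2$, cap each high bid at $\rho/U_i$ and run the second-price auction with reserve
$\tau$ on these capped bids.
\end{itemize}
In the second case, the sum of the two probabilities increases in $\pi$ and equals $1$ at
$\pi=1/m$. The rule is therefore feasible.

\begin{lemma}\label{lem:low}
This mechanism is doubly IC. With $\theta=1-\rho/\tau$, it satisfies
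\[\Loss\le I(\rho)+(\tau-\rho_0)\Pr(N\le2)+\tau\theta^3+\rho_0\Pr(K<m).\]
\end{lemma}

\begin{proof}
Fix a bidder. If another bid is high, he faces a capped second-price auction with reserve $\tau$.
Otherwise he faces a random price in $\{\rho_0,\tau,\infty\}$. Its law, computed with him counted
in $K$, does not depend on his bid. This proves bidder IC.

A high bidder's cap exceeds any price $t\ge\tau$ with probability $\rho/t$, so he pays
\eqref{eq:pay} in expectation when $N\ge2$. By construction he also does so when $N=1$. A bid in
$[\rho_0,\tau)$ pays $\pi\rho_0\one\{N=0\}$. Neither amount increases when bids are inserted, which
proves seller IC.

Let $R^+(b)=\E[\max\{\rho,C_2\}\mid b]$ in the basic auction with reserve $\rho$. Then
$\E B_2\le\E R^++I(\rho)$. If $N\ge1$, then $R^+-R$ is the sum of \eqref{eq:pay} over the bids in
$[\rho,\tau)$, which is at most $\sum_{j>N}\rho\theta^{j-1}=\tau\theta^N$. This is at most
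$\tau-\rho_0$ for $N\in\{1,2\}$, and at most $\tau\theta^3$ for $N\ge3$. If $N=0$, then $R^+\le\tau$,
and $R=\rho_0$ unless $K<m$. Taking expectations gives the bound.
\end{proof}

\subsection{Final Proof of Theorem~\ref{thm:upper}}

The basic auction is doubly IC by Lemma~\ref{lem:ic}.

\emph{(a)} The term $\rho F(\rho)^n$ tends to $0$, and so does $\Pr(C_2\le z)$ for each $z<\omega$.
Any bounded range of $z$ thus contributes $o(1)$ to $I(\rho)$, which settles the case
$\omega<\infty$. If $\omega=\infty$, then $\E B_2\to\infty$. The event in \eqref{eq:I} implies
$S_2-\ln(B_2/\rho)\le s<S_2$. By Fubini's theorem and Jensen's inequality,
\[I(\rho)\le o(1)+(\sup\sigma)\ln(1+\E B_2/\rho)=o(\E B_2).\]

\emph{(b)} Put $Q=3\ln\ln n$ and $s_0=\ln(n/Q)$, so that $\rho=\nu(s_0)$. The function $\nu$ is
concave and nonnegative. For $s\ge s_0$ this gives $\nu'(s)\le\rho/s_0$ and
$\ln(\nu(s)/\rho)\le(s-s_0)/s_0$. The set of $s$ for which the event in \eqref{eq:I} occurs then has
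length at most $(S_2-s_0)^+/s_0$. Also
\[\E(S_2-s_0)^+\le\int_0^\infty\min\{1,Qe^{-u}\}\,du=1+\ln Q.\]
Hence $\Loss\le\rho\,\big(e^{-Q}+(1+\ln Q)/s_0^2\big)$, while
$\E B_2\ge\rho\Pr(S_2\ge s_0)=(1-o(1))\rho$. This proves the bound. For exponential values with
mean $1$ we have $\gamma=0$, $\eps=1/\ln n$, $\Delta=\ln\ln\ln n$ and $\E B_2\sim\ln n$, so
Theorem~\ref{thm:lower} gives the matching lower bound.

\emph{(c)} Use the mechanism of Section~\ref{sec:low} with
\[\tau=z(\ell+\sqrt\ell),\qquad \rho_0=z(3\ell),\qquad m=\lceil\sqrt\ell\,\rceil.\]
Lemma~\ref{lem:tail}(iii) gives $\tau-\rho_0=O(\Delta)$ and $M-\rho\sim\Delta$, so
Lemma~\ref{lem:I} applies. By the Chernoff bound, a binomial variable with mean $\mu>j$ is at most
$j$ with probability at most $e^{-\mu}(e\mu/j)^j$. The other three terms of Lemma~\ref{lem:low}
therefore satisfy
\begin{align*}
(\tau-\rho_0)\Pr(N\le2)&=O\big(\eps\Delta\,\ell^2e^{-\sqrt\ell}\big),\\
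\tau\theta^3&=O(\Delta^3/M^2)\le\eps\Delta\cdot\eps\ell^{O(1)},\\
\rho_0\Pr(K<m)&\le Me^{-3\ell+o(\ell)}=o(\eps\sigma_n).
\end{align*}
Each is $o(\eps\Delta)$. Finally, selling to the first bidder who accepts the price $z(\ell)$ is
doubly IC and earns at least $(M-\Delta)(1-\eps)\ge M-\Delta-\sigma_n$. By
Lemma~\ref{lem:tail}(iv), its loss is at most $\Delta+O(\sigma_n)$. Theorem~\ref{thm:lower} supplies
the reverse inequality in both cases. \qed

\subsection{Random Floors and the Proof of Theorem~\ref{thm:regular}}

Let $V$ have density $(n-1)(1-t)^{n-2}$ on $(0,1)$, independently of $U$. For $c\in(0,1]$ define
\begin{align*}
\eta(c)&=\int_c^1\frac{n(n-1)(1-t)^{n-2}}{t}\,dt, & H(c)&=\int_c^12u\,\eta(u)\,du,\\
\Psi(c)&=1-\alpha+\alpha H(c), & k(c)&=\frac{\alpha\,\eta(c)}{n\,\Psi(c)^{1-1/n}}.
\end{align*}
The function $\eta/n$ is the density of $UV$. Hence $H(c)=\E[2nUV\,\one\{UV>c\}]$ and
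$H(0)=\Psi(0)=1$. The next lemma is proved in Appendix~\ref{app:k}.

\begin{lemma}\label{lem:k}
The function $k$ is nonincreasing, $\int_0^1k\le1$, and $\alpha>0.76$.
\end{lemma}

Since $k(1)=0$, the nonnegative function $-c\,k'(c)$ has integral $\int_0^1k\le1$. Draw
$A\in(0,1)$ with this density. With the remaining probability, give the bid an infinite floor and
count it as zero in the expectations over $A$ below. Then $\E[\one\{A\ge c\}/A]=k(c)$.

Let $p^*=\inf\{z:\varphi(z)\ge0\}$, and use the pair
\[\rho=\max\{p^*,q^{-1}(A)\},\qquad W=q^{-1}(UA).\]
For $t\ge\rho$ we have $t\Pr(W\ge t\mid A)=tq(t)/A$. This is nonincreasing, because
$(tq(t))'=-\varphi(t)f(t)\le0$ above $p^*$. Averaging over $A$ given $\rho$ preserves this property,
so the protocol is doubly IC by Lemma~\ref{lem:ic}.

To bound its revenue, consider an auxiliary allocation with the same caps and the lower floors
$q^{-1}(A)$. Describe a bid by $y=q(b_i)$ and $u=q(W_i)$. On the event that the bid is eligible,
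$(y,u)$ has density
\[\E[\one\{A\ge y,\ A\ge u\}/A]=k(\max\{y,u\}).\]
The eligible bid with the smallest $\max\{y,u\}$ wins. A given bid is eligible with
$\max\{y,u\}<c$ with probability
\[\int_0^c2t\,k(t)\,dt=1-\Psi(c)^{1/n}.\]
With $c=\max\{y,u\}$, the winner's pair therefore has density
$n\,k(c)\Psi(c)^{1-1/n}=\alpha\,\eta(c)$. Integrating out $u$, the winner's $y$ has density
\[\alpha\int_0^1\eta(\max\{y,u\})\,du=\alpha\int_y^1n(n-1)(1-t)^{n-2}\,dt=\alpha\,n(1-y)^{n-1}.\]
This is exactly $\alpha$ times the density of $q(B_1)$.

In the actual protocol every winner has $\varphi\ge0$, and an auxiliary winner whose value is at
least $p^*$ still wins. All prices are at least $a$, so \eqref{eq:myerson} holds with equality.
Hence $\Rev\ge\alpha\,\E\max\{\varphi(B_1),0\}=\alpha\cdot\mathrm{OPT}$. \qed

\appendix

\section{Proofs of Theorem~\ref{thm:lower} and Proposition~\ref{prop:pareto}}\label{app:lower}

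Fix a doubly IC mechanism. Let $X(v)$ and $P(v)=vX(v)-\int_0^vX$ be the allocation and payment when
$v$ is the only bid. Let $\bar x(b)$ be the probability that the highest bidder does not win.

\begin{lemma}\label{lem:key}
For every list of at least two bids, $R(b)\le P(B_1)+\bar x(b)B_2$.
\end{lemma}

\begin{proof}
Apply seller IC with the highest bid $i$ as the only real one. This gives
\[P(B_1)\ge p_i(b)-\sum_jr_j(b)=R(b)-\sum_{j\ne i}p_j(b).\]
By \eqref{eq:myerson} we have $p_j\le b_jx_j$, so the last sum is at most $\bar xB_2$.
\end{proof}

Put $Z=B_1-R(b)$, which is nonnegative because $p_j\le b_jx_j$. Lemma~\ref{lem:key} implies
\begin{equation}\label{eq:key}
B_1(1-X(B_1))+\int_0^{B_1}X(z)\,dz\le Z+\bar xB_1.
\end{equation}

\paragraph{Randomized mechanisms.}
Take one mechanism for each $n$. It suffices to treat a subsequence along which
$\Loss\le\Gamma(2-\gamma)\eps\Delta$. Since $\eps\Delta=o(\sigma_n)$, Lemma~\ref{lem:tail}(iv) then
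gives
\begin{equation}\label{eq:Z}
\E Z=\E[B_1-B_2]+\Loss=O(\sigma_n).
\end{equation}

\emph{Step 1: misallocation costs revenue.}
We have $\varphi'\to1-\gamma\ge1$, so $\varphi'\ge1/2$ on some interval $[z_1,\omega)$. By
Lemma~\ref{lem:tail}(ii), $\varphi(z)\to\omega$. We can thus fix $z_0\in(z_1,\omega)$ with
$\varphi(z_0)\ge z_1$. Then $\varphi(z)\ge\max\{0,\varphi(z')\}$ whenever $z\ge z_0$ and $z'\le z$. Set
\[G=(\varphi(B_1)-\varphi(B_2))\,\one\{B_2\ge z_0\}\ge0.\]
The difference $\varphi(B_1)-\sum_ix_i\varphi(b_i)$ is at least $\bar xG$ if $B_2\ge z_0$, and it is
always at least $-\sigma(B_1)$. Moreover,
\[\E[\sigma(B_1)\one\{B_2<z_0\}]\le nF(z_0)^{n-1}\int_a^\omega q(z)\,dz.\]
This is exponentially small in $n$, hence $o(\eps\Delta)$ by Lemma~\ref{lem:tail}(ii). So
\eqref{eq:myerson} yields
\begin{equation}\label{eq:G}
\E[\bar xG]\le\Loss+o(\eps\Delta).
\end{equation}

\emph{Step 2: a lone bidder is served at a discount.}
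Let $\lambda=\ell-\sqrt\ell$ and $t=z(\lambda)$. We claim that $X(t)\to1$. Let $\mathcal E$ be the
event that one bid lies in $[z(\lambda+1),z(\lambda)]$, one lies in $[z(\lambda+3),z(\lambda+2)]$, and
all the others lie below $z(\lambda+3)$. Since $\lambda=O(\ln n)$,
\begin{equation}\label{eq:event}
\Pr(\mathcal E)=\Big(1-\frac1n\Big)\Big(1-\frac{\lambda+3}n\Big)^{n-2}\sim e^{-3}\eps\,e^{\sqrt\ell}.
\end{equation}
On $\mathcal E$, Lemma~\ref{lem:tail}(iii) gives $B_1\sim M$ and $G\ge\sigma_n\ell^{-O(1)}$. From
\eqref{eq:G} and \eqref{eq:Z} we obtain
\[\E[\bar x\mid\mathcal E]\le\ell^{O(1)}e^{-\sqrt\ell}\to0,\qquad
\E[Z/B_1\mid\mathcal E]=O(e^{-\sqrt\ell})\to0.\]
On $\mathcal E$ we also have $B_1\le t$. Monotonicity of $X$ and \eqref{eq:key} give
$1-X(t)\le\bar x+Z/B_1$ there, and the claim follows.

\emph{Step 3: the discount forces misallocation on typical bids.}
Since $\int_0^{B_1}X\ge X(t)(B_1-t)$, inequality \eqref{eq:key} gives
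\[\frac M\Delta\,\bar x\ \ge\ \xi_n:=\frac M{B_1}\cdot\frac{X(t)(B_1-t)-Z}{\Delta}.\]
Both $|B_1-M|$ and $Z$ have expectation $O(\sigma_n)=o(\Delta)$, and $M-t\sim\Delta$. Hence
$\xi_n\to1$ in probability.

The pair $(Y_1,Y_2)$ converges in distribution to the two highest points $(T_1,T_2)$ of a Poisson
process with intensity $e^{-u}du$. With probability tending to one,
\[\frac G{\sigma_n}=\int_{Y_2}^{Y_1}\big(1-\sigma'(\nu(\ln n+u))\big)\kappa_n(u)\,du.\]
So $G/\sigma_n$ converges in distribution to $(1-\gamma)\int_{T_2}^{T_1}e^{\gamma u}du$. Because
$\Pr(T_2<u<T_1)=e^{-u}\exp(-e^{-u})$, this limit has mean
$(1-\gamma)\Gamma(1-\gamma)=\Gamma(2-\gamma)$. By Slutsky's theorem and Fatou's lemma,
\[\liminf\frac{\E[\bar xG]}{\eps\Delta}\ge\liminf\E\Big[\xi_n^+\,\frac G{\sigma_n}\Big]
\ge\Gamma(2-\gamma).\]
Together with \eqref{eq:G}, this proves the first bound of Theorem~\ref{thm:lower}.

\paragraph{Deterministic mechanisms.}
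Here $X$ is a step function with some threshold $t_0$, and only the winner $i$ pays. Seller IC with
$T=\{i\}$ gives $R(b)\le P(b_i)\le t_0\one\{B_1\ge t_0\}$, where the right side is $0$ if
$t_0=\infty$.

Let $t$ and $\mathcal E$ be as in Step 2. If $t_0\le t$, then $\Rev\le t=M-(1+o(1))\Delta$. If
$t_0>t$, then $R=0$ on $\mathcal E$, and \eqref{eq:event} gives
\[\Rev\le\E B_1-\E[B_1\one_{\mathcal E}]=M-\Theta(\sigma_ne^{\sqrt\ell})\le M-\Delta\]
for large $n$. Since $\E B_2=M+o(\Delta)$, the second bound follows. \qed

\paragraph{Proof of Proposition~\ref{prop:pareto}.}
Here $\varphi(z)=z/2$, so \eqref{eq:myerson} gives $\Loss\ge\E[\bar x(B_1-B_2)]/2$. Outside a
countable set, $P$ is a mixture of posted-price payments with total weight at most $1$. Therefore
\[\E P(B_1)\le\sup_tt\Pr(B_1\ge t)=\sqrt n\sup_{0<\lambda\le n}\frac{1-(1-\lambda/n)^n}{\sqrt\lambda}
\le(1+o(1))\sqrt{n/2}.\]
The last step is immediate for $\lambda\ge2$. For $\lambda<2$ it follows from
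$1-e^{-\lambda}\le2\lambda/(2+\lambda)\le\sqrt{\lambda/2}$. Since $\E B_2\sim\Gamma(3/2)\sqrt n$, we get
$\E P(B_1)\le0.8\,\E B_2$ for large $n$.

Next, $\bar xB_2\le10\,\bar x(B_1-B_2)+(B_2-10(B_1-B_2))^+$. The ratio $B_1/B_2$ is independent of
$B_2$ and has density at most $2$, so the last term has expectation at most $0.1\,\E B_2$.
Lemma~\ref{lem:key} now gives $\E B_2-\Loss\le0.9\,\E B_2+20\Loss$. \qed

\section{Proof of Lemma~\ref{lem:tail}}\label{app:tail}

We have $(\ln\nu')'(s)=\sigma'(\nu(s))\to\gamma$. Choose $s_*$ beyond which this derivative is within
$1/2$ of $\gamma$. Integrating gives (i).

For every fixed $L$,
\[\frac{\nu(s)}{\nu'(s)}\ge\int_0^L\frac{\nu'(s-u)}{\nu'(s)}\,du\longrightarrow
\int_0^Le^{-\gamma u}du\ge L.\]
Thus $\sigma(z)/z\to0$. Also $\nu'(s)=e^{(\gamma+o(1))s}$ and $\nu(s)=e^{o(s)}$, which gives the rest
of (ii).

For (iii), write $\Delta/\sigma_n=\int_{-\ln\ell}^0\kappa_n(u)\,du$. This tends to infinity, because
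$\kappa_n(u)\to e^{\gamma u}\ge1$ for $u\le0$. On $[-\ln(3\ell),0]$, part (i) bounds $\kappa_n$ between
$\ell^{-O(1)}$ and $\ell^{O(1)}$. That gives the upper bound on $\Delta$ and the lower bound on
$z(\lambda)-z(\lambda+1)$. Next, $\nu'$ varies by a bounded factor within distance $2$ of
$s_\ell=\ln(n/\ell)$. Hence $\Delta=\Omega(\nu'(s_\ell))$, and
\[|z(\lambda)-z(\ell)|=O\big(\Delta\,|\ln(\lambda/\ell)|\big)\qquad\text{for }\ell/3\le\lambda\le3\ell.\]
The remaining claims of (iii) follow.

For (iv), write
\[\frac{\E|B_j-M|}{\sigma_n}=\int_0^\infty\kappa_n(u)\Pr(Y_j>u)\,du
+\int_{-\ln n}^0\kappa_n(u)\Pr(Y_j<u)\,du.\]
For $j\le2$ we have $\Pr(Y_j>u)\le e^{-u}$ and $\Pr(Y_j<u)\le(1+e^{-u})\exp(-e^{-u}/2)$. By (i), the
range $\ln n+u\ge s_*$ contributes $O(1)$. The rest contributes at most
$\nu(s_*)\Pr(S_2<s_*)/\sigma_n$, which is exponentially small in $n$ by (ii). \qed

\section{Proof of Lemma~\ref{lem:k}}\label{app:k}

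Write $\beta=1-1/n$.

\paragraph{Monotonicity.}
Conditionally on $V>c$, the variable $V$ has the law of $c+(1-c)V$. Hence
\[c\,\eta(c)=n(1-c)^{n-1}\mu(c),\qquad\text{where }\mu(c)=\E\frac{c}{c+(1-c)V}.\]
The function $\mu$ is increasing and at most $1$, so $H(c)\ge2\mu(c)(1-c)^n$. Using
$\Psi\ge\alpha H$, we get
\[-\beta\,\frac{\Psi'(c)}{\Psi(c)}\le\beta\,\frac{2c\,\eta(c)}{H(c)}\le\frac{n-1}{1-c}
\le\frac{n-1}{(1-c)\mu(c)}=-\frac{\eta'(c)}{\eta(c)}.\]
This says that $(\ln k)'\le0$.

\paragraph{Total mass.}
Let $h_n(w)$ be the maximum of $\E[2nUV\,\one_{\mathcal E}]$ over events of probability $w$. Thus
$h_n(w)=H(c)$ when $\Pr(UV>c)=w$. We claim that $h_n(w)^\beta\ge h(w)$.

Couple the variables by $V=1-e^{-S/(n-1)}$. For $s\ge0$, direct integration gives
\begin{align*}
\E[nV\,\one\{S>(n-1)s\}]&=e^{-ns}(ne^s-n+1),\\
\E[S\,\one\{S>(n-1)s\}]&=e^{-(n-1)s}(1+(n-1)s).
\end{align*}
Moreover, $(ne^s-n+1)^\beta\ge1+(n-1)s$. Indeed, the two sides agree at $s=0$, and the left side has
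derivative $(n-1)e^s(ne^s-n+1)^{-1/n}$, which is at least $n-1$ by Bernoulli's inequality. So the
first expectation, raised to the power $\beta$, is at least the second.

Let $\mathcal E=\{US>c\}$ be the event that attains $h(w)$. Given $U$, it is a threshold event for
$S$. Jensen's inequality with the probability weight $2U$ then gives
\[h_n(w)^\beta\ge\E\big[2U\,\E[nV\one_{\mathcal E}\mid U]\big]^\beta
\ge\E\big[2U\,\E[nV\one_{\mathcal E}\mid U]^\beta\big]\ge\E[2US\,\one_{\mathcal E}]=h(w).\]
This proves the claim. By concavity of $y\mapsto y^\beta$ and by \eqref{eq:alpha},
\[\int_0^1k(c)\,dc=\int_0^1\frac{\alpha\,dw}{(1-\alpha+\alpha h_n(w))^\beta}
\le\int_0^1\frac{\alpha\,dw}{1-\alpha+\alpha h(w)}=1.\]

\paragraph{The constant.}
We have $\Pr(US>c)=\int_0^1e^{-c/u}du=E_2(c)$, the standard exponential integral, and
\[h(E_2(c))=\int_0^12(u+c)e^{-c/u}\,du=e^{-c}+cE_2(c).\]
To six decimals, the values of $E_2$ at $2$, $1$, $0.5$ and $0.2$ are $0.037534$, $0.148496$,
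$0.326644$ and $0.574201$. The function $h$ is increasing and concave, since $h'(E_2(c))=2c$. It
therefore lies above the polygon through the following points $(w_j,y_j)$, in which $w_j$ is rounded
up and $y_j$ is rounded down.
\begin{center}
\begin{tabular}{c|cccccc}
$w_j$ & $0$ & $0.0376$ & $0.1485$ & $0.3267$ & $0.5743$ & $1$\\\hline
$y_j$ & $0$ & $0.2104$ & $0.5163$ & $0.7698$ & $0.9335$ & $1$
\end{tabular}
\end{center}
Consequently,
\begin{align*}
\int_0^1\frac{dw}{0.31+h(w)}&\le\sum_j\frac{w_{j+1}-w_j}{y_{j+1}-y_j}\,
\ln\frac{0.31+y_{j+1}}{0.31+y_j}\\
&<0.093+0.168+0.189+0.214+0.334<1.
\end{align*}
Hence $\alpha>1/1.31>0.76$. \qed

\end{document}
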